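# A nonsmooth Morse–Sard theorem for subanalytic functionals of elliptic type

Claude

*Autonomous unpublished manuscript*

**Abstract** Bolte, Daniilidis and Lewis proved that a continuous subanalytic function on $\mathbb R^n$ is constant on each connected component of its critical set. We extend this theorem to function spaces. We consider a lower semicontinuous subanalytic function of finitely many real variables and finitely many first-order variational integrals, on a smooth bounded domain with Dirichlet conditions. The integrands are subanalytic and of class $C^2$. They may contain $C^\infty$ coefficients, and the unknown may be vector-valued. We prove that the values at those critical points which have a Hölder gradient and satisfy the strict Legendre–Hadamard condition form a set of packing dimension zero. The dimension of the kernel of the second variation is unrestricted. The set may be uncountable, and it may contain an interval if $C^2$ is replaced by $C^{1,\alpha}$ with $\alpha<1$. For scalar autonomous semilinear problems, $C^{1,1}$ suffices.

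**Key words** Critical value, Clarke subdifferential, Morse–Sard theorem, subanalytic function, o-minimal structure, elliptic system.

**AMS Subject Classification** *Primary* 49J52; *Secondary* 32B20, 35J50, 58E05

## 1 Introduction

Subanalyticity can take the place of smoothness in the Morse–Sard theorem. By the main result of Bolte, Daniilidis and Lewis [5, Theorem 14], a subanalytic function that is continuous on its closed domain has countably many lower critical values, and is constant on each component of its lower critical set. The purpose of this note is to carry that principle over to the calculus of variations.

A simple example shows what is involved. On a smooth bounded domain $\Omega$, let

$$\Phi(u)=\max\Big\{\int_\Omega(|\nabla u|^2+|\nabla u|^3),\ 2\int_\Omega|\nabla u|^2\Big\}-\int_\Omega|u|^3 .\tag{1}$$

Every ingredient is semialgebraic, but the outer function is not differentiable and two of the integrands are not $C^3$. A reduction to finitely many variables requires solving a partial differential equation, an operation that does not preserve subanalyticity. The number of remaining variables may also far exceed the available order of smoothness.

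In finite dimensions, the result of [5] has been extended to Clarke critical values of lower semicontinuous definable or stratifiable functions [6], and to tame set-valued mappings [15]. Selections of smooth functions are treated in [2]. In infinite dimensions, the Sard property can fail for $C^\infty$ functions [17]. Smale's theorem [19] and its versions for functionals [10] require an order of smoothness that grows with the Fredholm index or with the dimension of the kernel of the second variation. Ioffe [16] extends Smale's theorem to mappings with stratifiable graphs. Real-analytic functionals of Fredholm type have countably many critical values [11], and maps that are approximated fast enough by polynomials in finitely many variables are studied in [18]. The closest predecessors of this note are [6, 10, 11]. To our knowledge, none of these results covers (1).

We study functionals

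$$\Phi(z,u)=f\big(z,I(z,u)\big),\qquad I(z,u)=\int_\Omega L(z,a(x),u(x),\nabla u(x))\,dx\in\mathbb R^m,\tag{2}$$

where $z\in\mathbb R^n$, the map $u:\overline\Omega\to\mathbb R^N$ has a Hölder gradient and vanishes on $\partial\Omega$, and $a$ is $C^\infty$. A critical point is called elliptic if its Euler–Lagrange system is strongly elliptic along $u$ (Definition 5). In the subanalytic case, the main result (Theorem 15) reads:

> If $f$ is lower semicontinuous and subanalytic, and $L$ is subanalytic and $C^2$, then the values of $\Phi$ at its elliptic critical points form a set of packing dimension zero.

This contains the theorem of [5] (Remark 2). It also holds for $C^{1,1}$ integrands in the scalar autonomous semilinear case. Countability fails in general, and so does the Sard property for $C^{1,\alpha}$ integrands (Remarks 3 and 4).

Following Yomdin [20, 21], we count critical values by approximating with functions of low complexity. The main work is to show that approximability of this kind survives integration (Lemma 11) and the solution of elliptic systems (Proposition 13). The underlying Lemma 9 is an approximate form of the Yomdin–Gromov parametrization [14]. Its polynomial dependence on the number of functions is in the spirit of [3, 4]. The other devices are classical: frozen coefficients, Lyapunov–Schmidt reduction and the simplified Newton method.

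## 2 Preliminaries

Subsection 2.1 collects facts on definable sets, for which we refer to [9]. Subsection 2.2 fixes the notion of critical point, and Subsection 2.3 contains the elliptic estimates. The letter $C$ denotes constants that may change from line to line. "Constant sign" means everywhere positive, everywhere negative or everywhere zero.

### 2.1 Elements from o-minimal geometry

We fix an o-minimal structure on the real field, and call its sets *definable*. The globally subanalytic sets form one such structure.

**Definition 1 (definable family, local definability)** A *definable family* of sets consists of the fibers of one definable set. A definable family of maps is one whose graphs form such a family. A function is *locally definable* if its graph meets every compact box in a definable set.

Subanalytic functions are locally definable in the globally subanalytic structure. We use $C^k$ cell decomposition freely, as well as the uniform bound on the cardinalities of the finite members of a definable family. The following is a standard consequence of cell decomposition and the monotonicity theorem; see also [21, Chapter 4].

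**Proposition 2 (short paths)** *For a definable family of subsets of a bounded set, there is $C$ such that each member is a union of at most $C$ sets, inside each of which any two points are joined by a path of length at most $C$.*

**Definition 3 (dimension zero)** A bounded subset of $\mathbb R$ has *box dimension zero* if, for every $\eta>0$, it is covered by $O(\varepsilon^{-\eta})$ intervals of length $\varepsilon$ as $\varepsilon\to0$. A countable union of such sets has *packing dimension zero*.

Such a set has Hausdorff dimension zero. In particular it is Lebesgue null.

### 2.2 Elements from variational analysis

We write $\partial^\circ f$ for the Clarke subdifferential of a lower semicontinuous function $f$ [8]. It contains the limiting subdifferential, and $\partial^\circ f(x)$ depends only on the epigraph near $(x,f(x))$.

**Proposition 4 (projection formula)** ([6, Corollary 9]) *The domain of a lower semicontinuous definable function $f$ is a finite disjoint union of definable $C^1$ manifolds $T$ such that $f|_T$ is $C^1$, and each $x^*\in\partial^\circ f(x)$, $x\in T$, agrees with the differential of $f|_T$ on the tangent space at $x$.*

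From now on, $\Omega\subset\mathbb R^d$ is a bounded connected open set with $C^\infty$ boundary, and $a:\overline\Omega\to\mathbb R^l$ is $C^\infty$. Let $X$ be the space of maps $u\in C^1(\overline\Omega;\mathbb R^N)$ that vanish on $\partial\Omega$ and whose gradient is Hölder with some exponent. We write $Ju=(u,\nabla u)$, and $Y=(s,p)$ for a point of $\mathbb Y=\mathbb R^N\times\mathbb R^{N\times d}$.

A symmetric linear map $M$ of $\mathbb R^{N\times d}$ is *elliptic*, with constant $c>0$, if it satisfies the strict Legendre–Hadamard condition: $Mp\cdot p\ge c|p|^2$ for all $p$ of rank one.

The integrand $L:\mathbb R^n\times\mathbb R^l\times\mathbb Y\to\mathbb R^m$ in (2) will satisfy one of two hypotheses.

- **(A)** $L$ is $C^2$, and on each compact set its second derivatives are Hölder.
- **(B)** $N=1$ and $L=c|p|^2+F(z,s)$, where $c\in\mathbb R^m$ and $F$ has locally Lipschitz first derivatives.

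A subanalytic $C^2$ integrand satisfies (A), because continuous subanalytic functions are Hölder on compact sets by the Łojasiewicz inequality.

**Definition 5 (elliptic critical point)** A pair $(z,u)\in\mathbb R^n\times X$ is an *elliptic critical point* of (2) if there is $(z^*,\lambda)\in\partial^\circ f(z,I(z,u))$ such that

$$z^*+\int_\Omega\nabla_z(\lambda\cdot L)(z,a,Ju)=0,\qquad\int_\Omega\nabla_Y(\lambda\cdot L)(z,a,Ju)\cdot J\varphi=0\quad(\varphi\in H^1_0),\tag{3}$$

and $D^2_p(\lambda\cdot L)(z,a(x),Ju(x))$ is elliptic for every $x\in\overline\Omega$.

**Remark 1** If $f$ is locally Lipschitz, the chain rule [8, Theorem 2.3.10] shows that every Clarke critical point of $\Phi$, for the $C^1$ norm, satisfies (3). In example (1), ellipticity is automatic.

### 2.3 Elements from elliptic theory

Let $H=\{\zeta\in\mathbb R^d:\zeta_d>0\}$ and fix $\beta\in(0,1)$. A collection of measurable fields $S$ of symmetric linear maps of $\mathbb Y$, defined on $\overline\Omega$, is *admissible* if the fields are uniformly bounded, the blocks $S_{pp},S_{ps}$ are bounded in $C^{0,\beta}$, and the $S_{pp}(x)$ are uniformly elliptic. For $G=(G^0,G^1):\overline\Omega\to\mathbb Y$, put $\|G\|_*=\|G^0\|_\infty+\|G^1\|_{C^{0,\beta}}$.

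**Proposition 6 (linear systems)** (e.g. [1, 13])

*(i) Let $M$ be constant and elliptic. Then $\int M\nabla\varphi\cdot\nabla\varphi\ge c\|\nabla\varphi\|_2^2$ for $\varphi\in C^\infty_c$. Let $B$ be a ball with radius $r$ and center $\eta\in\overline H$. If $w\in H^1(B\cap H)$ solves $-\operatorname{div}(M\nabla w)=g$, with $g$ smooth, and vanishes on $B\cap\partial H$, then for $|\alpha|\ge1$*

$$r^{|\alpha|-1}|\partial^\alpha w(\eta)|\le C_\alpha\Big(r^{-d/2}\|\nabla w\|_{2}+\sum_{e\le|\alpha|}r^{e+1}\|D^eg\|_\infty\Big).$$

*The constants are uniform for bounded, uniformly elliptic $M$.*

*(ii) For an admissible collection, there are $\mu>0$ and an $L^2$-orthogonal projection $P$ onto the span of finitely many Dirichlet eigenfunctions of $-\Delta$ such that the forms*

$$\mathfrak b(w,\varphi)=\int_\Omega S\,Jw\cdot J\varphi+\mu\int_\Omega Pw\cdot P\varphi$$

*are uniformly coercive on $H^1_0$. The solution $w=\mathcal R_SG$ of $\mathfrak b(w,\varphi)=\int G\cdot J\varphi$ $(\varphi\in H^1_0)$ satisfies $\|w\|_{C^{1,\beta}}\le C\|G\|_*$.*

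Part (ii) combines Gårding's inequality with the Schauder estimate. The projection is chosen so that $\|w-Pw\|_2$ is at most a small multiple of $\|\nabla w\|_2$.

The next lemma is needed only under hypothesis (B). It rests on the doubling theorem of Garofalo and Lin [12]. Let $v\not\equiv0$ solve $\operatorname{div}(A\nabla v)=Vv$ on a connected open set, with $A$ symmetric, Lipschitz and uniformly positive definite, and $V$ bounded. Then $v$ vanishes on no ball, and $\int_{2B}v^2\le C\int_Bv^2$ for all small balls $B$ centered in a given compact subset.

**Lemma 7** *Let $N=1$, let $g$ be locally Lipschitz, and let $u\in X\setminus\{0\}$ solve $\Delta u=g(u)$. For each $\theta\in\mathbb R$ there are $C,\gamma>0$ such that $|\{|u-\theta|\le t\}|\le Ct^\gamma$ for $0<t\le1$.*

**Proof.** By Schauder theory $u\in C^2(\overline\Omega)$. By compactness it suffices to work near a point of $\overline\Omega$ where $u=\theta$.

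If $g(\theta)\ne0$, some $\partial_j^2u$ is nonzero at that point. Extend $u$ as a $C^2$ function. Fubini's theorem then gives the estimate with $\gamma=1/2$.

If $g(\theta)=0$, then $v=u-\theta\not\equiv0$ solves $\Delta v=Vv$ with $V$ bounded. The point can lie on $\partial\Omega$ only if $\theta=0$. In that case, odd reflection in boundary normal coordinates gives an interior solution of an equation with Lipschitz leading coefficients. So the doubling theorem applies in either case. Together with interior estimates it gives, for small cubes $K$ of side $r$,

$$r\sup_K|\nabla v|+\sup_{2K}|v|\le C\sup_K|v|.$$

Divide $K$ into $b^d$ equal cubes, with $b$ large and fixed. On one of them $|v|\ge\frac12\sup_K|v|$. On each of them the supremum is at least $c\sup_K|v|$, for a fixed $c\in(0,1)$. After $j$ repetitions, $|v|\ge\frac12c^j\sup_K|v|$ outside a set of measure $(1-b^{-d})^j|K|$. ◇

## 3 Main results

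### 3.1 Nearly definable functions

**Lemma 8** *Fix $q\ge1$. For $0<\varepsilon<1/2$, the interval $[\varepsilon,1-\varepsilon]$ has a partition into at most $C\varepsilon^{-2/q}$ intervals with the following property. Let $h:(0,1)\to[-1,1]$ be $C^{q+1}$, with derivatives of orders $1,\dots,q+1$ of constant sign. On each interval, $h$ is within $C\varepsilon$ of its Taylor polynomial $\sum_{e<q}c_e\tau^e$ at the midpoint, where $\tau\in[-1,1]$ is the affine coordinate of the interval. Moreover $|c_e|\le C$, and $C$ depends only on $q$.*

**Proof.** Let $1\le e\le q$ and $\delta=\min(\sigma,1-\sigma)$. The function $h^{(e)}$ is monotone and has constant sign. Hence $|h^{(e)}|\ge|h^{(e)}(\sigma)|$ on one of the two intervals of length $\delta$ adjacent to $\sigma$. An $e$-th finite difference there gives $|h^{(e)}(\sigma)|\le C\delta^{-e}$. Now take intervals whose length is at most $\varepsilon^{1/q}$ times their distance to $\{0,1\}$. At most $C\varepsilon^{-1/q}\log(1/\varepsilon)$ are needed. ◇

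The essential point in the next lemma is that the exponent depends only on the dimension.

**Lemma 9 (simultaneous approximation)** *For each $n$ there is $c_n$ with the following property. Let $\mathcal A$ be a definable family of functions $[0,1]^n\to[-1,1]$, and let $\eta>0$. There are $C$ and a definable family $\mathcal B$ of maps, from subsets of $[0,1]^n$ to a fixed cube $[-1,1]^b$, such that the following holds.*

*For any $A_1,\dots,A_\ell\in\mathcal A$ and $0<\varepsilon<1/2$, the cube $[0,1]^n$ is partitioned by the domains of at most $C(\ell\varepsilon^{-\eta})^{c_n}$ maps $B\in\mathcal B$. On each domain, every $A_j$ has constant sign and is within $C\varepsilon$ of a linear combination of the components of $B$.*

**Proof.** The case $n=0$ is trivial. Assume the result for $n$, and use coordinates $(\xi,t)\in[0,1]^n\times[0,1]$. Add the function $t$ to the list, fix $q\ge2/\eta$, and write $\partial=\partial/\partial t$. Every set or function constructed below is defined by one of finitely many formulas, from a bounded number of the $A_j$ and of real parameters. It therefore belongs to a definable family independent of $\ell$ and $\varepsilon$.

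For each pair $(j,k)$ and each $\xi$, remove from $[0,1]$ its endpoints and the points that have no neighborhood on which the following hold:

- $A_j(\xi,\cdot)$ and $A_k(\xi,\cdot)$ are $C^{q+1}$;
- $A_j$, $\partial A_k$ and $|\partial A_j|-|\partial A_k|$ have constant sign;
- if $\partial A_k\ne0$, then $((\partial A_k)^{-1}\partial)^eA_j$ has constant sign for $1\le e\le q+1$.

Boundedly many points are removed for each pair. List them all, with repetitions allowed, as the values of $O(\ell^2)$ definable functions $\theta_\alpha(\xi)$.

Apply the induction hypothesis to the signs of the differences $\theta_\alpha-\theta_{\alpha'}$, and to the signs of $A_j$ and of $|\partial A_j|-|\partial A_k|$ at the points $(\xi,(\theta_\alpha+\theta_{\alpha'})/2)$. Here $\alpha=\alpha'$ is allowed, and an undefined sign is set to zero. These $O(\ell^6)$ functions yield $O(\ell^{6c_n})$ base sets. Over each base set, the $\theta_\alpha$ cut the cylinder into $O(\ell^2)$ graphs and bands, on which all the $A_j$ have constant sign.

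On each band a single index $k$ maximizes $|\partial A_k|$, and this maximum is at least $1$. On each fiber of the band, normalize $A_k$ affinely to a coordinate $\sigma$ ranging over $(0,1)$. As a function of $\sigma$, every $A_j$ is $2$-Lipschitz and satisfies the hypothesis of Lemma 8. Slice the band according to the intervals of that lemma, together with $(0,\varepsilon)$ and $(1-\varepsilon,1)$. On each slice,

$$A_j(\xi,t)=\sum_{e<q}c_{je}(\xi)\,\tau(\xi,t)^e+O(\varepsilon),\qquad|c_{je}|\le C,\quad|\tau|\le1,$$

with $\tau$ independent of $j$. On the two end slices and on the graphs, only the constant term is needed.

For each slice or graph, apply the induction hypothesis to the $O(\ell)$ functions $c_{je}/C$, extended by zero. If $B'$ is one of the resulting maps, use $(\tau^eB')_{e<q}$ on the part of the slice or graph above the domain of $B'$. Counting the pieces gives the assertion with $c_{n+1}=7c_n+2$. ◇

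We now consider families indexed by an arbitrary set, in which each index $i$ carries a *scale* $\rho=\rho_i\in(0,1/2]$. Constants never depend on $i$, which is usually suppressed. Further labels may be attached to $i$ without changing its scale, and statements about all families include such reindexed ones. A quantity is *moderate* if it is bounded by $\rho^{-C}$.

**Definition 10 (nearly definable family)** A moderate family of functions $g_i$, defined on compact boxes $Q_i$ of a fixed dimension, is *nearly definable* if for every $k\ge1$ there are a constant $C$ and a definable family $\mathcal A$ with the following property. Each $Q_i$ is partitioned by the domains of at most $C\rho^{-1/k}$ functions $A\in\mathcal A$, and $|g_i-A|\le C\rho^k$ on the domain of $A$.

Vector-valued functions are treated componentwise. For a given $k$, only sufficiently small scales need to be checked. A family $\psi$ is called *smooth* if $|\partial^\alpha\psi|\le C_\alpha\rho^{-C}$ for all $\alpha$, with an exponent independent of $\alpha$.

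**Lemma 11 (calculus)** *Let the $K_i$ be boxes of bounded diameter.*

*(i) Near definability is preserved by sums and products, by precomposition with a definable family of maps, and by postcomposition with a uniformly Hölder definable family, provided the result is moderate. A family that is, for each $k$, within $O(\rho^k)$ of some nearly definable family is nearly definable.*

*(ii) Let $g$ be moderate. Suppose that, for each $\delta>0$, its domains are covered by $O(\rho^{-\delta})$ boxes on which the restrictions form a nearly definable family. Then $g$ is nearly definable.*

*(iii) Let $g(\xi,\zeta)$, defined on $Q\times K$, be smooth in $\zeta$ uniformly in $\xi$. If the sections $g(\cdot,\zeta)$, indexed by $(i,\zeta)$, are nearly definable, then so is $g$. In particular, smooth families on $K$ are nearly definable.*

*(iv) If $g$ is nearly definable on $Q\times K$ and Borel in $\zeta$, then $\int_Kg(\xi,\zeta)\,d\zeta$ is nearly definable.*

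**Proof.** For (i), intersect or pull back the partitions, after increasing $k$. For (ii), first cut the domain along the hyperplanes that contain the faces of the covering boxes.

For (iii), fix $k$ and divide each side of $K$ into about $\rho^{-\delta}$ equal parts, where $\delta\dim K\le1/(2k)$. On the resulting boxes, the tensor Lagrange interpolants of degree $q$ in $\zeta$ form a nearly definable family, by (i). The interpolation error is at most $C_q\rho^{q\delta-C}$, which is $O(\rho^k)$ for large $q$. Apply Definition 10 to the interpolants with $2k$ in place of $k$.

For (iv), we may assume that $Q=[0,1]^n$, $K=[0,1]$ and $|g|\le1/2$. Fix $k$ and let $k'\ge k$. Then $g$ is within $C\rho^k$ of a sum of $O(\rho^{-1/k'})$ functions $A$, bounded by $1$ and taken from one definable family. These are its approximants, extended by zero. Put $\varepsilon=\rho^{k+2}$.

Cut $[0,1]$ at boundedly many points, depending definably on $\xi$, so that Lemma 8 applies to $A(\xi,\cdot)$ on each rescaled subinterval. Discard the two ends of relative length $\varepsilon$ and integrate the Taylor polynomials. If $q$ is large, this expresses $\int A\,d\zeta$, up to $O(\varepsilon)$, as a sum of $O(\rho^{-1/k'})$ bounded members of one definable family.

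Thus $\int g\,d\zeta$ is within $C\rho^k$ of a sum of $\ell=O(\rho^{-2/k'})$ such functions. Apply Lemma 9 to them, with $\eta$ so small that $\varepsilon^{-\eta}\le\rho^{-1/k'}$. We obtain $O(\rho^{-3c_n/k'})$ pieces. On each piece the sum is within $C\ell\varepsilon\le C\rho^k$ of a linear combination of the components of a map $B\in\mathcal B$. These combinations form a definable family, so it suffices to take $k'\ge3c_nk$. ◇

Fix a finite smooth atlas of $\overline\Omega$, with chart domains relatively open in $\overline H$. A family on $Q\times\overline\Omega$ is called nearly definable if it is so over each compact box of each chart domain. By a partition of unity, (iv) holds for integrals over $\Omega$. By rescaling and (i)–(iii), a family $\Psi$ on $\overline\Omega$ is nearly definable whenever, for some radii $r=r_i\le1$,

$$\operatorname{diam}\operatorname{supp}\Psi\le Cr,\qquad|\partial^\alpha\Psi|\le C_\alpha\rho^{-C}r^{-|\alpha|}.\tag{4}$$

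### 3.2 Near definability of solutions

For $h\in[0,2]$ and $1\le t\le2$, set $K_t=\{\zeta\in\overline H:|\zeta-he_d|_\infty\le t\}$. In the next lemma, $h$, $M$, $Q$, $v$ and $G$ all depend on the index.

**Lemma 12** *Let the $M$ be constant, bounded and uniformly elliptic. Let $v(\xi,\zeta)$ be defined on $Q\times K_2$, with moderate $C^{1,\beta}$ norm in $\zeta$, and with $v=0$ on $\partial H$ when $h<2$. Suppose that*

$$\int M\nabla v\cdot\nabla\varphi+G(\xi,\zeta,Jv)\cdot J\varphi\;d\zeta=0\qquad(\varphi\in H^1_0(\operatorname{int}K_2)).\tag{5}$$

*Assume also:*

*(a) $G$ is Borel in $\zeta$ and $C\rho^\gamma$-Lipschitz in its last argument, for some $\gamma>0$, and $G(\xi,\zeta,Y(\xi,\zeta))$ is nearly definable whenever $Y$ is;*

*(b) $\xi\mapsto\int\psi\cdot Jv\,d\zeta$ is nearly definable for every smooth family $\psi$ on $K_2$ that is supported in $K_t$, for a fixed $t<2$.*

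*Then $Jv$ is nearly definable on $Q\times K_1$.*

**Proof.** Let $\mathcal V$ be the completion of $C_c^\infty(H;\mathbb R^N)$ for the scalar product $\langle w,\varphi\rangle=\int M\nabla w\cdot\nabla\varphi$. By Poincaré's inequality, its norm controls the $H^1$ norm on bounded subsets of $H$. Fix $k$ and put $\varepsilon=\rho^{k'}$, where $k'$ will be chosen large.

*Step 1: a regularized Green kernel.* Let $\omega\ge0$ be a smooth function of integral $1$ supported in the unit ball. Write $\hat\zeta=\zeta+\varepsilon e_d$ and

$$\Pi Y(\zeta)=\int Y(\hat\zeta+\varepsilon\hat\zeta_d\,\eta)\,\omega(\eta)\,d\eta\qquad(\zeta\in K_2).$$

This operator is uniformly bounded in $L^2$, and uses only points of $H$ within $C\varepsilon$ of $\zeta$.

Fix a coordinate vector $\mathbf e$ of $\mathbb Y$, and define $W_\zeta,W\in\mathcal V$ by

$$\langle\varphi,W_\zeta\rangle=\mathbf e\cdot\Pi J\varphi(\zeta),\qquad\langle\varphi,W\rangle=\int\mathbf e\cdot J\varphi(e_d+\varepsilon\eta)\,\omega(\eta)\,d\eta .$$

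Invariance under dilations and tangential translations gives

$$W_\zeta(\zeta')=\hat\zeta_d^{\,b}\,W\Big(\frac{\zeta'-(\zeta_1,\dots,\zeta_{d-1},0)}{\hat\zeta_d}\Big),\tag{6}$$

where $b=2-d$ if $\mathbf e$ is an $s$-direction and $b=1-d$ otherwise.

We have $\|W\|_{\mathcal V}\le C\varepsilon^{-d/2}$. The function $\operatorname{div}(M\nabla W)$ is supported in the ball of radius $\varepsilon$ about $e_d$, and its derivatives of order $e$ are $O(\varepsilon^{-d-1-e})$. Proposition 6(i) therefore yields

$$|\partial^\alpha W(\eta)|\le C_\alpha\varepsilon^{-C}(\varepsilon+|\eta-e_d|)^{-|\alpha|}\qquad(\eta\in\overline H,\ |\eta|_\infty\le C/\varepsilon).\tag{7}$$

This region is covered by $O(\log(1/\varepsilon))$ boxes, on each of which $W$ is smooth after rescaling. By Lemma 11, $JW$ is nearly definable. By (6), so is $(\zeta,\zeta')\mapsto JW_\zeta(\zeta')$ on $K_2\times K_2$.

*Step 2: successive approximation.* Choose radii $2=t_0>t_1>\dots>t_q=1$. We construct nearly definable functions $Y_j$ on $Q\times K_{t_j}$, starting with $Y_0=0$. Put

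$$\delta_j=\sup_\xi\|Jv-Y_j\|_{L^2(K_{t_j})}.$$

Let $\chi$ be a smooth cutoff, compactly supported in $\{|\zeta-he_d|_\infty<t_j\}$ and equal to $1$ on $K_{(t_j+t_{j+1})/2}$. Testing (5) with $\chi\varphi$ gives $\chi v=w[Jv]+w'$, where $w[Y],w'\in\mathcal V$ are defined by

$$\langle w[Y],\varphi\rangle=-\int G(\xi,\cdot,Y)\cdot J(\chi\varphi),$$

$$\langle w',\varphi\rangle=\int M(v\otimes\nabla\chi)\cdot\nabla\varphi-M\nabla v\cdot(\varphi\otimes\nabla\chi).$$

Set $Y_{j+1}=\Pi J(w[Y_j]+w')$ on $K_{t_{j+1}}$. By (a) and the Hölder bound on $Jv$, for small $\rho$,

$$\delta_{j+1}\le C\rho^\gamma\delta_j+C\varepsilon^\beta\rho^{-C_0},\qquad\delta_0\le\rho^{-C_0},\tag{8}$$

where $C_0$ does not depend on $k'$ or $q$.

We check that $Y_{j+1}$ is nearly definable. The components of $\Pi Jw[Y_j](\zeta)$ are the integrals $\langle w[Y_j],W_\zeta\rangle$. They are nearly definable by Step 1, (a) and Lemma 11(iv).

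The components of $\Pi Jw'(\zeta)$ are $\langle w',W_\zeta\rangle$. By (6) and (7), the functions $W_\zeta$ with $\zeta\in K_{t_{j+1}}$ form a smooth family near $\operatorname{supp}\nabla\chi$. Hence, by (b), the sections of $\Pi Jw'$ at fixed $\zeta$ are nearly definable. Moreover, $w'$ has moderate norm and solves the homogeneous system where $\chi=1$. Proposition 6(i) shows that $\Pi Jw'$ is smooth in $\zeta\in K_{t_{j+1}}$, so Lemma 11(iii) applies.

*Step 3: uniform approximation.* Average over the points $(1-\tau)\zeta+\tau\eta$, $\eta\in K_1$, where $\tau=\rho^{(k+C_0)/\beta}$. The average of $Y_q$ is nearly definable, and it differs from $Jv(\xi,\zeta)$ by at most $C\rho^k+C\tau^{-d/2}\delta_q$. By (8), this is $O(\rho^k)$ when $q$ and $k'$ are large. Lemma 11(i) completes the proof. ◇

Hypothesis (B) will be used in the following form, for a scalar integrand, a compact box $Z$ and a number $R>0$.

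- **(B′)** $N=1$ and $L=c(z)|p|^2+F(z,s)$, where $c$ and $F$ have locally Lipschitz gradients. There are Lipschitz functions $-R-1=\theta_0<\theta_1<\dots<\theta_b=R+1$ on $Z$ such that, between consecutive values $\theta_e(z)$, the function $F(z,\cdot)$ is $C^4$ and its third and fourth derivatives have constant sign.

**Proposition 13** *(i) Let $L$ be a scalar locally definable integrand satisfying (A) or (B′), and let the $z_i$ lie in a compact box $Z$. Let $u_i\in X$ solve the Euler–Lagrange system of $I(z_i,\cdot)$. Assume that the $u_i$ are bounded in $C^{1,\beta}$ and that the maps $D_p^2L(z_i,a,Ju_i)$ are uniformly elliptic. Then the family $Ju_i$ is nearly definable, for any choice of scales.*

*(ii) Let $S$ be admissible and nearly definable. Let $G(\xi,x)$ be nearly definable on $Q\times\overline\Omega$, Borel in $x$, and with moderate $\|G(\xi,\cdot)\|_*$. Then $J\mathcal R_SG$ is nearly definable on $Q\times\overline\Omega$.*

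**Proof.** In a chart, either unknown $w$ satisfies an equation

$$\int A(\xi,y,Jw)\cdot J\varphi\,dy=0,\qquad A=(A^0,A^1).$$

Fix a compact box in the chart domain and $\delta\in(0,1)$, and put $r=\rho^\delta$. For $y_0$ in the box, set

$$h=\min\{(y_0)_d/r,\,2\},\qquad y=y_0+r(\zeta-he_d),\qquad v=w/r.$$

Let $M$ be $D_pA^1$, evaluated along the solution at $y_0$. It does not depend on $\xi$. Then (5) holds with

$$G_{\rm loc}(\xi,\zeta,s,p)=\big(rA^0(\xi,y,rs,p),\ A^1(\xi,y,rs,p)-Mp\big).\tag{9}$$

By Lemma 11(ii), it suffices to verify (a) and (b) for these families, indexed by $(i,y_0)$.

(i) In (9), replace $rs$ and $p$ by their projections onto the balls of radius $Cr^\beta$ about $w(y_0)$ and $\nabla w(y_0)$. The equation is unchanged. The map $A$ is Lipschitz and $D_pA^1$ is Hölder, so the Lipschitz constant of $G_{\rm loc}$ is now bounded by a constant times a positive power of $r$. The map $A$ is built from fixed smooth functions and from $\nabla_YL$, which is definable and Lipschitz on compact boxes. Hence (a) holds. There is no parameter $\xi$, so the integrals in (b) are moderate constants, and (b) holds too.

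(ii) Before the change of chart, $A=SY-G+(\mu Pw,0)$, where $w=\mathcal R_SG$. The Lipschitz constant of (9) is $O(r^\beta)$.

Suppose first that there is no parameter. Then (b) is again trivial. The function $Pw$ is a combination of fixed smooth functions with moderate coefficients, so (a) holds. This proves (ii) in that case.

In general, the symmetry of $\mathfrak b$ gives

$$\int_\Omega\Psi\cdot Jw(\xi,\cdot)=\int_\Omega G(\xi,\cdot)\cdot J\mathcal R_S\Psi .$$

If $\Psi(x)$ is nearly definable and $\|\Psi\|_*$ is moderate, the right side is nearly definable, by the case just proved and Lemma 11(iv). Taking eigenfunctions for $\Psi^0$, and $\Psi^1=0$, shows that $Pw$ is nearly definable. This gives (a). Each integral in (b) has the form of the left side with $\Psi$ satisfying (4). This gives (b). ◇

### 3.3 The Morse–Sard theorem

We first treat a single integral.

**Theorem 14** *Let $Z$ be a compact box and $R>0$. Let $L$ be a scalar locally definable integrand, defined for $z$ near $Z$, that satisfies (A) or (B′). Consider the pairs $(z,u)\in Z\times X$ such that $\|u\|_\infty\le R$, both partial derivatives of $I$ vanish at $(z,u)$, and $D^2_pL(z,a,Ju)$ is elliptic on $\overline\Omega$. The values of $I$ at these pairs form a set of packing dimension zero.*

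**Proof.** The pairs with $u=0$ give finitely many values, by Proposition 2 applied to the critical set of $F(\cdot,0)$, when (B′) holds. We discard them in that case.

For an integer $\nu\ge2$, let $\mathcal C$ consist of the pairs with $\|u\|_{C^{1,1/\nu}}\le\nu$ and ellipticity constant at least $1/\nu$. Under (B′), require also

$$|\{|u-\theta_e(z)|\le t\}|\le\nu t^{1/\nu}\qquad(0<t\le1,\ 0\le e\le b).$$

By Lemma 7, these countably many sets cover all the remaining pairs. We show that $I(\mathcal C)$ has box dimension zero. Write $\|\cdot\|$ for the $H^1$ norm.

*Step 1: linearization.* To $(z_0,u_0)\in\mathcal C$ and a small scale $\rho$ we attach a field $S$. These fields will form an admissible, nearly definable family such that, for some $\gamma>0$,

$$\Big|D_uI(z,v)\varphi-D_uI(z,v')\varphi-\int S\,J(v-v')\cdot J\varphi\Big|\le C\rho^\gamma\|v-v'\|\,\|\varphi\|\tag{10}$$

whenever $z\in Z$, $|z-z_0|\le\rho^2$, and $v,v'$ belong to

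$$\mathcal U=\{v\in X:\|v-u_0\|_{C^1}\le\rho\}.$$

Under (A), take $S=D^2_YL(z_0,a,Ju_0)$. Admissibility, with some exponent $\beta\le1/\nu$, and (10) follow from the Hölder continuity of $D^2L$. Near definability follows from Proposition 13(i) and Lemma 11(i).

Under (B′), take

$$S(s,p)=(Vs,\,2c(z_0)p),\qquad V=\frac{F_s(z_0,u_0+\rho)-F_s(z_0,u_0)}{\rho}.$$

The function $V$ is bounded, so $S$ is admissible, and it is nearly definable as before. Between consecutive $\theta_e(z)$, the function $F_{ss}(z,\cdot)$ is bounded, and its derivative is monotone and of constant sign. Hence

$$|F_{sss}(z,s)|\le C/\min_e|s-\theta_e(z)|.$$

Suppose that $u_0(x)$ is farther than $2\sqrt\rho$ from every $\theta_e(z_0)$. Then $F_{ss}(z,\cdot)$ oscillates by at most $C\sqrt\rho$ on $[u_0(x)-\rho,u_0(x)+\rho]$. Its mean over the right half of that interval is $V(x)+O(\rho)$. The other points $x$ form a set of measure $O(\rho^{1/(2\nu)})$. Therefore

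$$F_s(z,v)-F_s(z,v')=V'\,(v-v'),\qquad\|V'-V\|_{L^{2d}}\le C\rho^\gamma .$$

The Hölder and Sobolev inequalities now give (10).

Fix $\mu$ and $P$ from Proposition 6(ii), and identify the range $E$ of $P$ with a Euclidean space.

*Step 2: finitely many parameters.* Apply (10) at one sufficiently small fixed scale, to two nearby pairs $(z,u),(z_0,u_0)\in\mathcal C$, with $v=u$, $v'=u_0$ and $\varphi=u-u_0$. We have $D_uI(z,u)=0$ and $\|D_uI(z,u_0)\|_{H^{-1}}\le C|z-z_0|$. Coercivity of $\mathfrak b$ then gives

$$\|u-u_0\|\le C\big(|z-z_0|+|Pu-Pu_0|\big).\tag{11}$$

The set $\mathcal C$ is precompact in $Z\times C^1$. After splitting it into finitely many parts, we may assume that (11) holds for any two of its elements.

Choose $\vartheta\in(0,1)$ for which the interpolation inequality

$$\|v\|_{C^1}\le C\|v\|^\vartheta\|v\|_{C^{1,\beta}}^{1-\vartheta}\tag{12}$$

holds. Put $\sigma=\rho^{3/\vartheta}$ and $D=\dim Z+\dim E$. Cover the points $(z,Pu)$, $(z,u)\in\mathcal C$, by $O(\sigma^{-D})$ boxes $Q\subset Z\times E$ of diameter at most $\sigma$. Choose one such point $(z_0,Pu_0)$ in each box, and let $S$ be its field at scale $\rho$. From now on, families are indexed by $(\rho,Q)$.

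*Step 3: approximate reduction.* For $y=(z,\xi)\in Q$, set

$$\Theta(y,v)=I(z,v)+\tfrac\mu2|Pv-\xi|^2,$$

$$\mathcal N_y(v)=v-\mathcal R_S\big(\nabla_YL(z,a,Jv)+(\mu(Pv-\xi),0)\big).$$

Thus $\mathfrak b(v-\mathcal N_yv,\cdot)=D_v\Theta(y,v)$. By (10), $\mathcal N_y$ is $C\rho^\gamma$-Lipschitz on $\mathcal U$ for the $H^1$ norm. Define $U_0=u_0$ and $U_{j+1}(y)=\mathcal N_y(U_j(y))$.

We have $\|U_1-U_0\|\le C\sigma$, and Proposition 6(ii) gives $\|U_j\|_{C^{1,\beta}}\le C_j$. For each fixed $j$ and all small $\rho$, induction gives

$$\|U_j-u_0\|\le C\sigma,\qquad U_j\in\mathcal U,\qquad\|U_{j+1}-U_j\|\le C_j\rho^{j\gamma}.$$

Here the second assertion follows from the first and (12). The same induction shows that $y\mapsto U_j(y)$ is $C_j$-Lipschitz into $H^1$. By Lemma 11 and Proposition 13(ii), it also shows that $JU_j$ is nearly definable on $Q\times\overline\Omega$.

Fix $k$ and choose $j\ge k/\gamma$. Constants may now depend on $k$. Put

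$$U=U_j,\qquad\phi(y)=\Theta(y,U(y)),\qquad\Gamma(y)=(\nabla_y\Theta)(y,U(y)).$$

Explicitly, $\Gamma=\big(\int\nabla_zL(z,a,JU),\ \mu(\xi-PU)\big)$, which is nearly definable by Lemma 11. Since $\|D_v\Theta(y,U(y))\|_{H^{-1}}\le C\rho^k$, Taylor's formula gives

$$|\phi(y')-\phi(y)|\le\big(|\Gamma(y)|+C\rho^k\big)|y'-y|+C|y'-y|^2.\tag{13}$$

Let $(z,u)\in\mathcal C$ with $y=(z,Pu)\in Q$. By (11) and (12), $u\in\mathcal U$. Since $u$ is a fixed point of $\mathcal N_y$, we get $\|u-U(y)\|\le C\rho^k$. Also $\nabla_y\Theta(y,u)=0$ and $\Theta(y,u)=I(z,u)$. Consequently

$$|\Gamma(y)|\le C\rho^k,\qquad|I(z,u)-\phi(y)|\le C\rho^k.\tag{14}$$

*Step 4: counting.* Partition $Q$ into $O(\rho^{-1})$ pieces, on each of which $\Gamma$ is within $C\rho^k$ of a member $A$ of one definable family. For a suitable $C'$, the points $y$ in (14) lie in the sets $\{|A|\le C'\rho^k\}$. These sets belong to one definable family, and $|\Gamma|\le C\rho^k$ on them. By Proposition 2 and (13), $\phi$ maps each of them into boundedly many intervals of length $C\rho^k$.

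Summing over the pieces and the boxes, we cover $I(\mathcal C)$ by $O(\rho^{-1-3D/\vartheta})$ intervals of length $C\rho^k$, for all small $\rho$. Neither $D$ nor $\vartheta$ depends on $k$. Since $k$ is arbitrary, $I(\mathcal C)$ has box dimension zero. ◇

The general case follows by localizing and treating the multipliers as further variables.

**Theorem 15 (Morse–Sard theorem for elliptic functionals)** *Let $f:\mathbb R^n\times\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, and let $L$ satisfy (A) or (B). Assume that $f$ and $L$ are locally definable, for instance subanalytic. Let $\Phi$ be given by (2). Then:*

*(i) The values of $\Phi$ at its elliptic critical points form a set of packing dimension zero.*

*(ii) If $f|_{\operatorname{dom}f}$ is continuous, then $\Phi$ is constant on each connected component, in $\mathbb R^n\times C^1(\overline\Omega)$, of the set of elliptic critical points.*

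**Proof.** Fix an integer $R$. It suffices to consider elliptic critical points for which $z$, $t=I(z,u)$, $\lambda$, $f(z,t)$ and $\|u\|_\infty$ all have size less than $R$. Replace $f$ by $\min\{f,R\}$ on $[-R,R]^{n+m}$ and by $+\infty$ elsewhere. The new function is lower semicontinuous and definable, and it has the same values and subgradients at the points considered.

Decompose $\operatorname{dom}f\times[-R,R]^m$, with coordinates $(z,t,\lambda)$, into finitely many $C^3$ cells. Arrange that $f$ is $C^3$ on each cell, and that each cell projects into one of the manifolds of Proposition 4. Under (B), take these cells as the base of a cell decomposition in the further variable $s\in[-R-1,R+1]$. Arrange that on each band $\lambda\cdot F$ is $C^4$ in $s$, with third and fourth derivatives of constant sign.

Each cell is the image of an open set under a definable $C^3$ embedding $y\mapsto(z,t,\lambda)$. Cover this open set by countably many compact boxes $Z$ contained in it. On each box, the scalar integrand

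$$\hat L(y,a,Y)=\lambda\cdot L(z,a,Y)+\frac{f(z,t)-\lambda\cdot t}{|\Omega|}$$

satisfies (A) or (B′). Its integral is

$$\hat I(y,u)=f(z,t)+\lambda\cdot(I(z,u)-t).$$

At an elliptic critical point we have $t=I(z,u)$, so $\hat I=\Phi$. By (3), $D_u\hat I=0$. By Proposition 4 and (3), the derivative of $\hat I$ along a tangent vector $(\dot z,\dot t,\dot\lambda)$ of the cell is

$$z^*\cdot\dot z+\lambda\cdot\dot t+\lambda\cdot(D_zI\,\dot z-\dot t)=0 .$$

Theorem 14 now gives (i). Under the hypothesis of (ii), $\Phi$ maps each component onto a connected subset of a null set, hence onto a point. ◇

Here is an application to constrained problems.

**Corollary 16** *Let $b,q>2$, and let $a\in C^\infty(\overline\Omega)$ be nonnegative. The values of $\int_\Omega(|\nabla u|^2+a|\nabla u|^b)$ at its critical points $u\in X$ on the sphere $\int_\Omega|u|^q=1$ form a set of packing dimension zero.*

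**Proof.** Take $L=(|p|^2+a|p|^b,\,|s|^q)$. This integrand satisfies (A) and is definable in the o-minimal structure generated by the exponential. Let $f(t_1,t_2)=t_1$ if $t_2=1$, and $+\infty$ otherwise. Then $\partial^\circ f=\{1\}\times\mathbb R$ on $\operatorname{dom}f$, and every constrained critical point is elliptic. ◇

For $a=0$, $N=1$ and subcritical $q>2$, every weak solution is bounded [7, Proposition 2.5] and so belongs to $X$. On smooth bounded domains, Corollary 16 therefore applies to the whole Lane–Emden $q$-spectrum studied in [7].

**Remark 2 (the finite-dimensional case)** Take $f(z,t)=f_0(z)+t$ and $L=|p|^2$. The elliptic critical points are the pairs $(z,0)$ with $0\in\partial^\circ f_0(z)$. The critical values attained where $|z|$ and $|f_0(z)|$ are less than $R$ form a definable null set, which must be finite. Thus Theorem 15 contains both assertions of [5, Theorem 14], as well as their Clarke version from [6]. This is not a new proof of those results, since Proposition 4 has been used.

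**Remark 3 (countability fails)** Let $\phi\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$, with $\phi'\ge0$, and suppose that the zeros of $\phi'$ in $[0,1]$ form a Cantor set. For $0<z<1$, Taylor's formula gives

$$\int_0^1\Big(u'(x)^2+\tfrac16\phi^{(4)}(x)\max\{z-x,0\}^3\Big)dx=\int_0^1u'^2+\phi(z).$$

The integrand is semialgebraic and $C^2$, with smooth coefficients $a(x)=(\phi^{(4)}(x),x)$. Since $\phi$ is strictly increasing on $[0,1]$, there are uncountably many elliptic critical values.

**Remark 4 (the order of smoothness)** In hypothesis (A), the regularity cannot be lowered to $C^{1,\alpha}$ for any $\alpha<1$. Choose a rational $q\in(1+\alpha,2)$ and consider

$$I(u)=\int_0^1\Big(\tfrac12u'^2+\tfrac1q\,a(x)|u|^q\Big)dx .$$

The integrand is semialgebraic in $(a,s,p)$, elliptic, and locally $C^{1,\alpha}$.

Put $\kappa=2/(2-q)>2$, and let $w(t)=(t(1-t))^\kappa$ on $[0,1]$ and $w=0$ elsewhere. Then $w\in C^2$ and $w''=\pi w^{q-1}$, where

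$$\pi(t)=\kappa(\kappa-1)(1-2t)^2-2\kappa t(1-t)\qquad(0\le t\le1).$$

Extend $\pi$ to a smooth function supported in $(-1,2)$. Choose disjoint intervals $[x_j-\ell_j,x_j+2\ell_j]\subset(0,1)$ with $\ell_j=1/(10j^2)$, and set

$$A_j=(2^{-j}\ell_j)^{1/2},\qquad u_j(x)=A_j\,w\Big(\frac{x-x_j}{\ell_j}\Big),\qquad a(x)=\sum_{j\ge1}\frac{A_j^{2-q}}{\ell_j^2}\,\pi\Big(\frac{x-x_j}{\ell_j}\Big).$$

The $A_j$ decay exponentially, so $a$ is $C^\infty$. For each set $T$ of positive integers, $u_T=\sum_{j\in T}u_j$ is a $C^2$ solution of $u''=a|u|^{q-2}u$ that vanishes at $0$ and $1$. Integration by parts gives

$$I(u_T)=\Big(\frac12-\frac1q\Big)\Big(\int w'^2\Big)\sum_{j\in T}2^{-j}.$$

These critical values fill an interval. The endpoint class $C^{1,1}$ is settled here only in case (B).

## References

[1] Agmon, S., Douglis, A. & Nirenberg, L., Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II, *Comm. Pure Appl. Math.* **17** (1964), 35–92.

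[2] Barbet, L., Dambrine, M., Daniilidis, A. & Rifford, L., Sard theorems for Lipschitz functions and applications in optimization, *Israel J. Math.* **212** (2016), 757–790.

[3] Basu, S., Combinatorial complexity in o-minimal geometry, *Proc. London Math. Soc.* **100** (2010), 405–428.

[4] Binyamini, G. & Novikov, D., Complex cellular structures, *Ann. of Math.* **190** (2019), 145–248.

[5] Bolte, J., Daniilidis, A. & Lewis, A., A nonsmooth Morse–Sard theorem for subanalytic functions, *J. Math. Anal. Appl.* **321** (2006), 729–740.

[6] Bolte, J., Daniilidis, A., Lewis, A. & Shiota, M., Clarke subgradients of stratifiable functions, *SIAM J. Optim.* **18** (2007), 556–572.

[7] Brasco, L. & Franzina, G., An overview on constrained critical points of Dirichlet integrals, arXiv:1907.00882.

[8] Clarke, F.H., *Optimization and Nonsmooth Analysis* (Wiley, New York, 1983).

[9] Van den Dries, L. & Miller, C., Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996), 497–540.

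[10] Fučík, S., Kučera, M., Nečas, J., Souček, J. & Souček, V., Morse–Sard theorem in infinite dimensional Banach spaces and investigation of the set of all critical levels, *Časopis Pěst. Mat.* **99** (1974), 217–243.

[11] Fučík, S., Nečas, J., Souček, J. & Souček, V., Upper bound for the number of eigenvalues for nonlinear operators, *Ann. Scuola Norm. Sup. Pisa* **27** (1973), 53–71.

[12] Garofalo, N. & Lin, F.-H., Unique continuation for elliptic operators: a geometric-variational approach, *Comm. Pure Appl. Math.* **40** (1987), 347–366.

[13] Giaquinta, M. & Martinazzi, L., *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*, 2nd ed. (Edizioni della Normale, Pisa, 2012).

[14] Gromov, M., Entropy, homology and semialgebraic geometry, *Astérisque* **145–146** (1987), 225–240.

[15] Ioffe, A.D., A Sard theorem for tame set-valued mappings, *J. Math. Anal. Appl.* **335** (2007), 882–901.

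[16] Ioffe, A.D., Critical values of set-valued maps with stratifiable graphs. Extensions of Sard and Smale–Sard theorems, *Proc. Amer. Math. Soc.* **136** (2008), 3111–3119.

[17] Kupka, I., Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds, *Proc. Amer. Math. Soc.* **16** (1965), 954–957.

[18] Lerario, A., Rizzi, L. & Tiberio, D., Sard properties for polynomial maps in infinite dimension, arXiv:2407.02296.

[19] Smale, S., An infinite dimensional version of Sard's theorem, *Amer. J. Math.* **87** (1965), 861–866.

[20] Yomdin, Y., The geometry of critical and near-critical values of differentiable mappings, *Math. Ann.* **264** (1983), 495–515.

[21] Yomdin, Y. & Comte, G., *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Mathematics **1834** (Springer, 2004).
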